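# Transfer Theorems for Adversarial Surrogate Risks in Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that adversarial examples transfer between near-minimizers of adversarial surrogate risks, and we determine how close to optimal the models must be. Frank and Niles-Weed showed that *some* attack is optimal against every minimizer. For data with a density and a strictly convex norm, we show that *every* near-optimal attack on one near-minimizer is near-optimal against all the others, away from plateaus of the optimal score. Neither strict convexity nor the exclusion of plateaus can be dropped, but a max–min attack needs neither when both classes have full support. For Euclidean attacks on a nonparametric class of smooth distributions in $\mathbb R^d$, the worst-case transfer gap at excess risk $\delta\ge d^{-3}$ has exact order $\min(1,d\sqrt\delta/\log d)$. No regularity is assumed of either model.

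## 1. Introduction

An attacker who cannot inspect a classifier can often fool it anyway. She trains a substitute on the same task, computes adversarial examples for the substitute, and submits them to the target (Szegedy et al., 2014). Such *transfer attacks* also succeed between adversarially trained networks with different architectures (Wang et al., 2026). Guarantees for these attacks typically assume that the two models are already similar, for instance that their gradients are aligned. The more basic question is whether training itself forces transfer.

Frank and Niles-Weed (2024) proposed a mechanism. They proved that each data distribution has an attack which is optimal against every minimizer of every adversarial surrogate risk, and they left its computation open. An actual attacker does something else: she maximizes the loss of her own model. Duality does not imply that her perturbation affects any other model, and we show that it can fail to do so even for two exact minimizers. The difficulty is that the attacked points may lie in a set on which models of equal risk disagree.

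We prove that adversarial training does force transfer, and we identify the obstructions (Theorems 3–5). The source and target may be arbitrary Borel functions, trained with different losses. Away from plateaus, all near-optimal attacks converge to the attack of Frank and Niles-Weed, so there it can be computed by training one model and attacking it.

We then ask how accurate the training must be. An argument that controls the models at every point would require an excess risk exponentially small in the dimension. For smooth distributions without flat regions, the true threshold is
$$\delta\asymp\Big(\frac{\log d}{d}\Big)^2 .$$
Far below this threshold, every near-optimal attack transfers. At the threshold, transfer can fail for Gaussian data and Lipschitz models (Theorems 7 and 8). The proof uses a dimension-free Lipschitz bound for the optimal robust score (Theorem 6).

## 2. Related Works

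The closest prior work is Frank and Niles-Weed (2024), which extends the minimax theorem of Pydi and Jog (2021). Li and Telgarsky (2023) show that adversarial training of shallow networks can approach the optimal risk over all measurable functions, which is the regime we study. Frank (2024, 2025) uses approximate complementary slackness to control the classification error of near-minimizers. Our Lemmas 10 and 14 are estimates of that kind. These papers do not control the attacks computed from a near-minimizer. Kim and Kwon (2026) prove uniqueness and stability of saddle points when the adversary pays a strictly convex transport penalty. Their assumptions exclude the norm constraint used here.

In the literature on transfer, Fawzi et al. (2018) prove that shared perturbations exist, and Bose et al. (2020) optimize one attack against an entire model class. Tramèr et al. (2017) give sufficient conditions for a particular perturbation to transfer, and show that low standard risk does not imply transfer. Demontis et al. (2019) and Yang et al. (2021) relate transfer to gradient alignment and smoothness. Our max–min attack resembles the method of Qin et al. (2022), who improve transfer empirically by seeking flat regions of the loss.

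Several tools are adapted from elsewhere. The density-point argument in Lemma 11 comes from $L^\infty$ optimal transport (Champion et al., 2008; Jylhä, 2015). Lemma 13 is an ordered version of the argument behind the inequality of Kneser (1951) for parallel sets. Lemma 15 rests on the Jacobian inequality of McCann (1997). Deducing regularity from translations and a comparison principle is a standard device in elliptic equations.

## 3. Background and Notation

### 3.1 Adversarial Surrogate Risks

The classes $-1$ and $+1$ are described by measures $\mathbb P_0,\mathbb P_1$ on $\mathbb R^d$ whose masses sum to one. **Throughout, these measures have Lebesgue densities $p_0,p_1$.** Fix a norm $\|\cdot\|$ and a budget $\epsilon>0$. Open and closed balls are written $B_r(x)$ and $\bar B_r(x)$, and $|\cdot|$ is the Euclidean norm. Set
$$S_rf(x)=\sup_{\bar B_r(x)}f,\qquad I_rf(x)=\inf_{\bar B_r(x)}f,\qquad S=S_\epsilon,\qquad I=I_\epsilon .$$

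**Assumption 1.** Every loss $\phi:\mathbb R\to(0,\infty)$ is differentiable and strictly convex, and tends to $0$ at $+\infty$.

We extend $\phi$ to $\pm\infty$ by continuity. The conditional risk $C_\phi(\eta,\alpha)=\eta\phi(\alpha)+(1-\eta)\phi(-\alpha)$ has a unique minimizer $\alpha_\phi(\eta)$, with value $C_\phi^*(\eta)$. By the first-order condition, $\alpha_\phi:[0,1]\to[-\infty,\infty]$ is an increasing homeomorphism with $\alpha_\phi(1/2)=0$. For the logistic loss $\phi(\alpha)=\log(1+e^{-\alpha})$, its inverse is $\sigma(\alpha)=1/(1+e^{-\alpha})$.

The adversarial surrogate risk and the excess risk of a Borel function $f:\mathbb R^d\to[-\infty,\infty]$ are
$$R_\phi^\epsilon(f)=\int\phi(-Sf)\,d\mathbb P_0+\int\phi(If)\,d\mathbb P_1,\qquad \mathcal E_\phi(f)=R^\epsilon_\phi(f)-\inf R^\epsilon_\phi .$$
A *model* is such a function with finite risk. It predicts $+1$ where $f>0$. If both classes have full support, every model is real-valued.

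### 3.2 Attacks and the Transfer Gap

An *attack* is a pair $T=(T_0,T_1)$ of Borel maps with $\|T_ix-x\|\le\epsilon$. Its *gap* against a model $f$ is
$$\Gamma_\phi(f,T)=\int\big[\phi(-Sf)-\phi(-f\circ T_0)\big]d\mathbb P_0+\int\big[\phi(If)-\phi(f\circ T_1)\big]d\mathbb P_1 .$$
Both integrands are non-negative. The gap vanishes exactly when $T$ is an optimal white-box attack on $f$. Transfer means that a small gap against the source implies a small gap against the target.

### 3.3 Measurability

**Lemma 1.** For any $A\subset\mathbb R^d$ and $r>0$, the set $\{x:\operatorname{dist}(x,A)=r\}$ is Lebesgue null.

*Proof.* If $x$ belongs to this closed set and $a\in\bar A$ is nearest to $x$, then $B_r(a)$ avoids the set and contains a truncated open cone with vertex $x$. Hence the set has no density points. ∎

The set $\{S_rf>t\}$ therefore differs from an open set by a null set. Thus $S_rf$ and $I_rf$ are Lebesgue measurable for every $f$.

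### 3.4 The Loss-Independent Solution

**Theorem 2** (Frank and Niles-Weed, 2024, Lemmas 24 and 26). There are a Borel function $\hat\eta:\mathbb R^d\to[0,1]$, measures $\mathbb P_i^*$, and couplings $\gamma_i$ of $\mathbb P_i$ with $\mathbb P_i^*$ that move points by at most $\epsilon$, such that, with $\mathbb P^*=\mathbb P_0^*+\mathbb P_1^*$,
$$\hat\eta=\frac{d\mathbb P_1^*}{d\mathbb P^*},\qquad S\hat\eta(x)=\hat\eta(z)\ \ \gamma_0\text{-a.e.},\qquad I\hat\eta(y)=\hat\eta(z)\ \ \gamma_1\text{-a.e.}\tag{1}$$
For every loss, $\alpha_\phi\circ\hat\eta$ minimizes $R_\phi^\epsilon$, and the minimum is $\int C_\phi^*(\hat\eta)\,d\mathbb P^*$.

Here $\hat\eta$ is extended arbitrarily to points that the adversary cannot reach. For every model $f$,
$$\begin{aligned}R_\phi^\epsilon(f)-\int C^*_\phi(\hat\eta)\,d\mathbb P^*={}&\int[\phi(-Sf(x))-\phi(-f(z))]\,d\gamma_0+\int[\phi(If(y))-\phi(f(z))]\,d\gamma_1\\&+\int[C_\phi(\hat\eta,f)-C^*_\phi(\hat\eta)]\,d\mathbb P^* .\end{aligned}\tag{2}$$
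All three integrands are non-negative. In particular, (1) is a certificate of optimality.

Put $\eta_0=S\hat\eta$ and $\eta_1=I\hat\eta$. Lemma 10 below shows that $\eta_i$ is determined $\mathbb P_i$-a.e. by the data. Evaluating $\hat\eta$ at a midpoint gives
$$\eta_0(x)\ge\eta_1(y)\quad\text{whenever }\|x-y\|\le2\epsilon .\tag{3}$$

Let $\mu_0=\eta_0\mathbb P_0$ and $\mu_1=(1-\eta_1)\mathbb P_1$. A *matching* is a coupling $\pi$ of $\mu_0$ and $\mu_1$ concentrated on $\|x-y\|\le2\epsilon$. Since $\hat\eta\,\mathbb P_0^*=(1-\hat\eta)\mathbb P_1^*$, we may glue $\hat\eta(z)\gamma_0$ and $(1-\hat\eta(z))\gamma_1$ along $z$. This gives a measure on triples $(x,z,y)$ with $\eta_0(x)=\hat\eta(z)=\eta_1(y)$, whose $(x,y)$-marginal is a matching. Consequently $\int\eta_0\,d\mu_0=\int\eta_1\,d\mu_1$, and (3) shows that every matching satisfies
$$\eta_0(x)=\eta_1(y)\quad\pi\text{-a.e.}\tag{4}$$

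Call $t\in(0,1)$ a *plateau level* if $\mathbb P_0(\eta_0=t)>0$, or equivalently if $\mathbb P_1(\eta_1=t)>0$. Let $\Pi_i$ be the set on which $\eta_i$ equals a plateau level, and let $N_i=\{0<\eta_i<1\}\setminus\Pi_i$. The absence of a plateau at $1/2$ is the condition of Frank (2024) for the consistency of convex losses.

## 4. Main Results and Outline of the Paper

### 4.1 Summary of Main Results

In Theorems 3 and 5, $\phi$ and $\psi$ are any two losses, and $f_n,g_n$ are any models with $\mathcal E_\phi(f_n)\to0$ and $\mathcal E_\psi(g_n)\to0$.

**Theorem 3 (Transfer).** Let the norm be strictly convex. Then on $N_i$ the coupling $\gamma_i$ is induced by a map $T_i^*$. For any attacks $T^n$ with $\Gamma_\phi(f_n,T^n)\to0$, the following hold for $i=0,1$:

1. $T_i^n\to T_i^*$ in $\mathbb P_i$-measure on $N_i$.
2. The $\mathbb P_i$-integral in $\Gamma_\psi(g_n,T^n)$, restricted to $\Pi_i^c$, tends to zero.
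3. The set of points in $\Pi_i^c$ at which some perturbation makes $g_n$ err, but $T_i^n$ does not, has $\mathbb P_i$-measure tending to zero.

In particular, $\Gamma_\psi(g_n,T^n)\to0$ if there are no plateaus.

**Theorem 4 (Obstructions).** For every norm there are a distribution, minimizers $f,g$ of the adversarial logistic risk, and an attack $T$ with $\Gamma_\phi(f,T)=0<\Gamma_\phi(g,T)$. If the norm is not strictly convex, the distribution can be chosen without plateaus.

Thus transfer holds for all distributions without plateaus if and only if the norm is strictly convex.

An attacker can avoid both obstructions, still using only her own model. Fix $r>0$. For almost every $x$, let $M_0(x)$ maximize $I_{\epsilon+r}f_n$ over $\bar B_{2\epsilon}(x)$, and let $M_1(x)$ minimize $S_{\epsilon+r}f_n$ over the same ball, each up to an error $1/n$. We call an attack of the form $T_i^{n,r}x=(x+M_i(x))/2$ a *max–min attack*.

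**Theorem 5 (Transfer in every norm).** Suppose that $\mathbb P_0$ and $\mathbb P_1$ have full support. For every norm, including $\ell_\infty$, and with or without plateaus, max–min attacks satisfy
$$\lim_{r\to0}\limsup_{n\to\infty}\Gamma_\psi(g_n,T^{n,r})=0 .$$

For the quantitative results we rescale the budget to one and drop the subscript $\phi$.

**Assumption 2.** The norm is Euclidean, $\epsilon=1$, and the loss is logistic. The densities $p_i=e^{-V_i}$ have moments of all orders, and $V_i\in C^2(\mathbb R^d)$ satisfy
$$\|\nabla^2V_i\|_{\rm op}\le\beta,\qquad|\nabla V_0-\nabla V_1|\le L .$$

Set $\Lambda=L+2\beta$. For example, the assumption holds for any two classes supported in a ball of radius $R$ and then convolved with $N(0,\varsigma^2\mathrm{Id})$. In that case $L$ and $\beta$ can be taken to depend only on $R$ and $\varsigma$.

Define the optimal scores $u=\sigma^{-1}(\eta_0)$ and $v=\sigma^{-1}(\eta_1)$.

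**Theorem 6 (Regularity).** Under Assumption 2, $u$ and $v$ agree a.e. with $\Lambda$-Lipschitz functions, and the adversarial risk has a $\Lambda$-Lipschitz minimizer. If $\partial_e\log(p_1/p_0)\ge2\beta+\tau$ everywhere for some unit vector $e$, then $|\nabla u|,|\nabla v|\ge\tau$ a.e.

Under Assumption 2 we use these Lipschitz versions. The quantitative counterpart of the mass of the plateaus is
$$\omega(\tau)=\mathbb P_0(|\nabla u|<\tau)+\mathbb P_1(|\nabla v|<\tau).$$
Theorem 6 gives a condition on the data alone under which $\omega(\tau)=0$.

**Theorem 7 (Rate of transfer).** Let Assumption 2 hold and let $\delta,\tau\in(0,1]$. If models $f,g$ and an attack $T$ satisfy $\mathcal E(f),\mathcal E(g),\Gamma(f,T)\le\delta$, then
$$\Gamma(g,T)\le C\omega(\tau)+\frac C\tau\left(\frac{d\sqrt\delta}{\log(2+d^2\sqrt\delta)}+\delta^{1/4}\right),$$
where $C$ depends only on $\Lambda$.

**Theorem 8 (Lower bound).** There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$ and $d^{-3}\le\delta\le1$, and let
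$$\mathbb P_0=\tfrac12N(-\tfrac32e_1,\mathrm{Id}),\qquad\mathbb P_1=\tfrac12N(\tfrac32e_1,\mathrm{Id}).$$
In the setting of Assumption 2, $g(z)=z_1$ is a minimizer. There is a $4$-Lipschitz model $f$ with $\mathcal E(f)\le\delta$ such that every attack with $\Gamma(f,T)=0$ satisfies
$$\Gamma(g,T)\ge c\min(1,d\sqrt\delta/\log d).$$

This example has $\Lambda=5$ and $\omega(1)=0$. Attacks with $\Gamma(f,T)=0$ exist because $f$ is continuous. When $\delta\ge d^{-3}$, the bracket in Theorem 7 is $O(d\sqrt\delta/\log d)$. Since also $\Gamma(g,T)\le R^\epsilon(g)\le1+\log2$, the two bounds match.

**Corollary 9.** Fix $\Lambda\ge5$ and $\tau\in(0,1]$. For $d\ge d_0$ and $d^{-3}\le\delta\le1$,
$$\sup\Gamma(g,T)\asymp\min\Big(1,\frac{d\sqrt\delta}{\log d}\Big).$$
The supremum is over distributions satisfying Assumption 2 with $L+2\beta\le\Lambda$ and $\omega(\tau)=0$, and over $f,g,T$ as in Theorem 7. The implied constants depend only on $\Lambda$ and $\tau$.

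### 4.2 Outline of Main Argument

Near-minimizers have nearly the same suprema and infima over typical balls. We must use this to control the target at the single, possibly atypical, point chosen by the attacker.

To prove Theorem 7, we follow the attack for a fraction $s$ of its length. After a suitable choice among near-optimal perturbations, this compresses volume by at most $(1-s)^{-d}$. When $s$ is a small multiple of $\log d/d$, the resulting point therefore usually lies on a typical segment of a matching.

If the attack is nearly parallel to that segment, data from the opposite class control the target at the attacked point, and the attack transfers. Otherwise the path has a corner. Cutting the corner shows that $Sf$ can barely decrease within a distance of order $s$ from the starting point. This costs excess risk of order $s^2$, which explains the threshold.

### 4.3 Paper Outline

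Section 5 proves Theorems 3–5. Sections 6, 7 and 8 prove Theorems 6, 7 and 8, respectively. Appendix A contains deferred estimates. Exchanging the classes and negating the models preserves the hypotheses of our upper bounds, so we give those arguments for $\mathbb P_0$ only.

## 5. Transfer Along Minimizing Sequences

Write $F_n=\alpha_\phi^{-1}\circ f_n$ and $G_n=\alpha_\psi^{-1}\circ g_n$. These functions take values in $[0,1]$.

**Lemma 10.** Every subsequence has a further subsequence along which $SF_n\to\eta_0$ $\mathbb P_0$-a.e. and $IF_n\to\eta_1$ $\mathbb P_1$-a.e. Along it, $\phi(-Sf_n)\to\phi(-\alpha_\phi(\eta_0))$ in $L^1(\mathbb P_0)$. The same holds for $G_n$, $g_n$ and $\psi$.

*Proof.* Pass to a subsequence along which the three integrands in (2) tend to zero almost everywhere. The function $C_\phi(\eta,\cdot)$ is continuous on $[-\infty,\infty]$ and has a unique minimizer, so $f_n\to\alpha_\phi(\hat\eta)$ $\mathbb P^*$-a.e. The first two integrands and (1) then give the almost everywhere limits. The risks converge to the risk of $\alpha_\phi\circ\hat\eta$, so Scheffé's lemma, applied to both classes together, gives convergence in $L^1$. ∎

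Because the minimal risk is finite, $\eta_0<1$ $\mathbb P_0$-a.e. and $\eta_1>0$ $\mathbb P_1$-a.e.

### 5.1 Strictly Convex Norms

Call $z\in\bar B_\epsilon(x)$ a *contact point* of $x$ if $\eta_0(x')\ge\eta_0(x)$ for $\mathbb P_0$-a.e. $x'\in B_\epsilon(z)$.

**Lemma 11.** If the norm is strictly convex, then $\mathbb P_0$-a.e. $x\in N_0$ has at most one contact point.

*Proof.* Suppose that $x+a\ne x+a'$ are contact points. Since $\|(a+a')/2\|<\epsilon$, there is an open ball $Q$ containing $(a-a')/2$, with rational center and radius, such that $\|a-h\|<\epsilon$ and $\|a'+h\|<\epsilon$ for all $h\in Q$. Let
$$K=\{sh:h\in Q,\ 0<|s|\le1\}.$$
By convexity, $x+K\subset B_\epsilon(x+a)\cup B_\epsilon(x+a')$. Provided $p_0(x)>0$, the point $x$ therefore belongs to
$$E_Q=\{x\in N_0:p_0(x)>0,\ \eta_0(x')\ge\eta_0(x)\text{ for }\mathbb P_0\text{-a.e. }x'\in x+K\}.$$
This set is measurable by Fubini's theorem. It suffices to show that each of the countably many sets $E_Q$ is null.

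Consider the pairs $(x,x')\in E_Q^2$ with $x'-x\in K$. Since $K=-K$, almost every such pair satisfies $\eta_0(x)=\eta_0(x')$. By the definition of $N_0$, these pairs form a $\mathbb P_0\otimes\mathbb P_0$-null set. On the other hand, at each density point $x$ of $E_Q$ we have $\mathbb P_0(E_Q\cap(x+K))>0$. Hence $\mathbb P_0(E_Q)=0$. ∎

*Proof of Theorem 3.* By (1), $z$ is a contact point of $x$ for $\gamma_0$-a.e. $(x,z)$. Lemma 11 shows that $\gamma_0$ is induced on $N_0$ by a map $T_0^*$. We may take this map to be the conditional mean of $z$ given $x$, so it is measurable.

It suffices to prove the three limits along a subsequence of any given subsequence. By Lemma 10 and $\Gamma_\phi(f_n,T^n)\to0$, we may assume that
$$SF_n,\ SG_n,\ F_n\circ T_0^n\to\eta_0\ \text{ on }X,\qquad IG_n\to\eta_1\ \text{ on }Y,$$
where $X$ and $Y$ have full $\mathbb P_0$- and $\mathbb P_1$-measure, respectively.

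Let $x\in X$, and let $z$ be a limit point of $T_0^nx$. For $x'\in X\cap B_\epsilon(z)$ we have $SF_n(x')\ge F_n(T_0^nx)$ infinitely often, so $\eta_0(x')\ge\eta_0(x)$. Thus $z$ is a contact point. Lemma 11 and compactness give $T_0^n\to T_0^*$ $\mathbb P_0$-a.e. on $N_0$, which proves the first claim.

Next, use the measure on triples from Section 3.4. For $\mathbb P_0$-a.e. $x\in N_0$, it provides $y\in\bar B_\epsilon(T_0^*x)$ with $\eta_1(y)=\eta_0(x)$. Its $y$-marginal is absolutely continuous with respect to $\mathbb P_1$. We may therefore require $y$ to be a density point of $Y\cap\{\eta_1>q\}$ for every rational $q<\eta_1(y)$.

The ball $B_\epsilon(T_0^*x)$ contains a truncated cone at $y$. For each such $q$, it thus contains a point $y'\in Y$ with $\eta_1(y')>q$. For large $n$ we have $T_0^nx\in B_\epsilon(y')$, and so
$$\liminf_nG_n(T_0^nx)\ge\lim_nIG_n(y')>q .$$
Since $0\le G_n\circ T_0^n\le SG_n$, it follows that $G_n\circ T_0^n\to\eta_0$ $\mathbb P_0$-a.e. on $N_0\cup\{\eta_0=0\}$. This set equals $\Pi_0^c$ up to a $\mathbb P_0$-null set.

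Fatou's lemma and the $L^1$ convergence in Lemma 10 now give the second claim. The third follows because $SG_n$ and $G_n\circ T_0^n$ have the same limit $\eta_0$, and $\eta_0\neq1/2$ $\mathbb P_0$-a.e. on $\Pi_0^c$. ∎

### 5.2 Failure of Transfer

*Proof of Theorem 4.* Suppose first that the sphere of radius $\epsilon$ contains a nondegenerate segment. Let $[a,a']$ be the intersection of its line with $\bar B_\epsilon(0)$. Choose a supporting linear functional $\ell$ with $\ell(a)=\ell(a')=\max_{\bar B_\epsilon(0)}\ell=1$. If the norm is strictly convex, take instead $\|a\|=\epsilon$, $a'=-a$ and $\ell=0$.

In both cases $\|2a-a'\|>\epsilon+2r$ for some $r>0$. Define, with a normalizing constant $c$,
$$p_0=c\mathbf 1_{B_r(0)},\qquad p_1(x+2a)=e^{\ell(x+a)}p_0(x).$$
The translations by $a$ and $-a$ satisfy (1) with $\hat\eta=\sigma\circ\ell$. Hence $f=\ell$ is a minimizer. In the first case $\eta_0=\sigma(\ell+1)$, so there are no plateaus.

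Let $g=\ell$ on $B_{\epsilon+r}(2a)$ and $g=\ell-1$ elsewhere. Then $Ig=If$ $\mathbb P_1$-a.e. and $Sg\le Sf$, so $g$ is also a minimizer. The attack $T_0x=x+a'$, $T_1y=y-a$ is optimal against $f$. But $g(T_0x)=g(x+a)-1=Sg(x)-1$ for every $x\in B_r(0)$. ∎

### 5.3 Max–Min Attacks

*Proof of Theorem 5.* Fix $r$, and pass to a subsequence that attains the upper limit. By Lemma 10, we may assume that $IF_n,IG_n\to\eta_1$ on a set $Y$ of full $\mathbb P_1$-measure. This set is dense. Put $c_r=S_{2\epsilon}I_{\epsilon+2r}\hat\eta$.

For any $y$, the compact ball $\bar B_{\epsilon+r}(y)$ is covered by finitely many balls $B_\epsilon(y')$ with $y'\in Y\cap B_{2r}(y)$. Hence
$$\liminf_nI_{\epsilon+r}F_n(y)\ge I_{\epsilon+2r}\hat\eta(y).$$
Fix $x$, and let $y_n=M_0(x)$ be the point chosen for $f_n$. Since $\alpha_\phi^{-1}$ is uniformly continuous, we obtain $\liminf_nI_{\epsilon+r}F_n(y_n)\ge c_r(x)$.

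Take any subsequence along which $y_n$ converges, say to $y$, and choose $y'\in Y\cap B_r(y)\cap B_\epsilon((x+y)/2)$. Eventually
$$T_0^{n,r}x\in\bar B_\epsilon(y')\subset\bar B_{\epsilon+r}(y_n).$$
The inclusion gives $\eta_1(y')\ge c_r(x)$, and the membership gives $G_n(T_0^{n,r}x)\ge IG_n(y')\to\eta_1(y')$. Therefore $\liminf_nG_n\circ T_0^{n,r}\ge c_r$ a.e.

As $r\downarrow0$, we have $I_{\epsilon+2r}\hat\eta\uparrow\eta_1$ almost everywhere. Indeed, at an exceptional point $y$ there is a rational $q$ with $\operatorname{dist}(y,\{\hat\eta<q\})=\epsilon$, and Lemma 1 applies. By (3) and (4), it follows that $c_r\uparrow\eta_0$ $\mathbb P_0$-a.e.

By Fatou's lemma, the lower limit of $\int\psi(-g_n\circ T_0^{n,r})\,d\mathbb P_0$ is at least $\int\psi(-\alpha_\psi(c_r))\,d\mathbb P_0$. As $r\downarrow0$, this bound increases to $\int\psi(-\alpha_\psi(\eta_0))\,d\mathbb P_0$. Adding the corresponding limit for $\mathbb P_1$ gives $\min R_\psi^\epsilon$. Since $R_\psi^\epsilon(g_n)\to\min R_\psi^\epsilon$, the result follows. ∎

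## 6. Regularity of the Optimal Scores

**Lemma 12 (Comparison).** Let $(p_0,p_1)$ and $(p_0',p_1')$ be two distributions with positive densities, and let $k\in\mathbb R$. Suppose that
$$\frac{p_1'(y)}{p_1(y)}\ge e^k\,\frac{p_0'(x)}{p_0(x)}\quad\text{whenever }\|x-y\|\le2\epsilon .$$
Then their optimal scores satisfy $u'\ge u+k$ and $v'\ge v+k$ a.e.

*Proof.* Fix rationals $t,t'$ with $t'<t+k$, and set
$$X=\{u\ge t,\ u'\le t'\},\qquad Y=\{v\ge t,\ v'\le t'\}.$$
Under a matching for the first distribution, $v(y)=u(x)$ and $v'(y)\le u'(x)$. Thus $x\in X$ implies $y\in Y$, and
$$e^k\sigma(t)\,\mathbb P_0'(X)\le e^k\int_X\frac{p_0'}{p_0}\,d\mu_0\le\int_Y\frac{p_1'}{p_1}\,d\mu_1\le\sigma(-t)\,\mathbb P_1'(Y).$$
Under a matching for the second distribution, $y\in Y$ likewise implies $x\in X$. Hence
$$\sigma(-t')\,\mathbb P_1'(Y)\le\mu_1'(Y)\le\mu_0'(X)\le\sigma(t')\,\mathbb P_0'(X).$$
Together these give $e^{t+k}\mathbb P_0'(X)\le\mathbb P_1'(Y)\le e^{t'}\mathbb P_0'(X)$, so both sets are null. Take the union over $t,t'$. ∎

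*Proof of Theorem 6.* We have $-\infty<v\le u<\infty$ a.e. Apply Lemma 12 to $p_i'=p_i(\cdot+h)$. For $|x-y|\le2$,
$$\log\frac{p_1'(y)}{p_1(y)}-\log\frac{p_0'(x)}{p_0(x)}=\int_0^1\langle\nabla V_0(x+th)-\nabla V_1(y+th),h\rangle\,dt\ge-\Lambda|h| .$$
Thus $u(\cdot+h)\ge u-\Lambda|h|$ a.e. for every $h$. By Fubini's theorem, $|u(x)-u(x')|\le\Lambda|x-x'|$ for almost every pair. Mollification gives a $\Lambda$-Lipschitz version, and the same argument applies to $v$.

Under the additional hypothesis, the displayed integral is at least $\tau s$ for $h=se$ with $s>0$. This gives $\partial_eu,\partial_ev\ge\tau$ a.e.

By continuity, the Lipschitz versions satisfy $u(x)\ge v(y)$ for all $|x-y|\le2$. Hence $f=Sv$ is $\Lambda$-Lipschitz with $Sf\le u$ and $If\ge v$, so it is a minimizer. ∎

## 7. The Rate of Transfer

Assumption 2 holds throughout this section. The letter $C$ denotes constants depending only on $\Lambda$. The measures $\mu_0,\mu_1$ have densities $\rho_0=\sigma(u)p_0$ and $\rho_1=\sigma(-v)p_1$, and their common mass is at most one.

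### 7.1 Attacks and Matchings

The first lemma bounds the compression caused by a partial attack.

**Lemma 13.** Let $z_1,\dots,z_n\in\mathbb R^d$ and $0<s<1$. For $x\in\bigcup_j\bar B_1(z_j)$, let $z(x)$ be the first $z_j$ within distance $1$ of $x$, and set $\Phi(x)=(1-s)x+sz(x)$. Then for every Borel $h\ge0$,
$$\int h(\Phi(x))\,dx\le(1-s)^{-d}\int h(w)\,dw .$$

*Proof.* On each set $\{z(x)=z_j\}$, the map $\Phi$ is a homothety of ratio $1-s$. It therefore suffices to prove injectivity. Suppose $\Phi(x)=\Phi(x')$, where $z(x)=z_j$, $z(x')=z_i$, and $z_i$ comes before $z_j$. Then
$$z_i-x=(1-s)(z_i-x')+s(z_j-x).$$
Thus $|z_i-x|\le1$, contradicting the choice of $z(x)$. ∎

The next four lemmas are proved in Appendix A.

**Lemma 14.** If $\mathcal E(f)\le\delta$, then for every matching $\pi$ and every $\lambda\in(0,1]$,
$$\pi\big(Sf(x)-If(y)>\lambda\big)\le\frac\delta\lambda,\qquad\mu_0(|Sf-u|>\lambda)\le\frac{3\delta}{\lambda^2},\qquad\mu_1(|If-v|>\lambda)\le\frac{3\delta}{\lambda^2}.$$

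**Lemma 15.** There is a matching $\pi$ whose images $\mu_s$ under $(x,y)\mapsto(1-s)x+sy$ satisfy, for all $s\in[0,1]$ and all measurable $A$,
$$|\mu_s(A)-\mu_0(A)|\le Cs,\qquad\mu_s(A)\le C\mu_1(A)^{1/2}.$$

We fix this matching from now on.

**Lemma 16.** For $r\in(0,1]$ there is a measure $\kappa$ on pairs $(\tilde x,x)$ with $|\tilde x-x|\le r$ that has the following properties. Its first marginal is $\mu_0$, its second marginal differs from $\mu_0$ by at most $Cr$ on every measurable set, and
$$\kappa\big(u(x)-u(\tilde x)<\tau r/4\big)\le2\omega(\tau)+Cr .$$

**Lemma 17.** For $M\ge d$, we have $\mu_0(|\nabla V_0|>M)\le C/M$.

### 7.2 The Main Estimate

Let $f,g,T$ be as in Theorem 7, and put $H=u-g\circ T_0$.

**Proposition 18.** Let $0<s\le1/2$ and $t_0=\sqrt\delta/(\tau s)$. If $\max(s,t_0)\le t\le1/2$, then
$$\mu_0\big(H>(4\Lambda+4)t\big)\le C\big(\omega(\tau)+(t_0/t)^2+se^{3sd}\big).$$

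*Proof.* Set $r=st/2$ and $\lambda=\tau r/24$. The restrictions on $t$ give
$$\lambda\le t,\qquad\delta/\lambda^2=48^2(t_0/t)^2,\qquad\delta/\lambda\le48s,\qquad\sqrt\delta/t\le s.\tag{5}$$

*Step 1: reduction to finitely many attacked points.* Define
$$\Omega=\{|Sf-u|\le\lambda\},\qquad W=\{f-g>(4\Lambda+2)t\}.$$
Let $E$ be the set of $x\in\Omega$ such that
$$T_0x\in W,\qquad f(T_0x)\ge Sf(x)-\lambda,\qquad|\nabla V_0(x)|\le d+1/s .$$
By Lemma 14, $\mu_0(\Omega^c)\le3\delta/\lambda^2$. If $x\in\Omega$ and $f(T_0x)<Sf(x)-\lambda$, the integrand of $\Gamma(f,T)$ at $x$ is at least $\lambda\sigma(u(x)-2\lambda)\ge e^{-2}\lambda\sigma(u(x))$. These points therefore have $\mu_0$-measure at most $e^2\delta/\lambda$. By Lemma 17, the gradient condition fails on a set of measure at most $Cs$.

At every remaining point outside $E$, we have $T_0x\notin W$, and hence $H\le2\lambda+(4\Lambda+2)t\le(4\Lambda+4)t$. In view of (5), it suffices to bound $\mu_0(E)$.

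For each integer $k$, choose a countable dense subset of $W\cap\{f\ge k\lambda\}$, and let $Z$ be the union of these subsets. By Lemma 1, almost every $x\in E$ has a point $z\in Z$ with
$$|z-x|\le1,\qquad f(z)\ge Sf(x)-2\lambda.\tag{6}$$
Fix finitely many points of $Z$, ordered so that $f(z_1)\ge\dots\ge f(z_n)$. Let $E'$ be the set of $x\in E$ for which one of them satisfies (6). By continuity of measure, it suffices to bound $\mu_0(E')$ uniformly over such choices. In the notation of Lemma 13, the ordering ensures that $z(x)$ itself satisfies (6) for $x\in E'$.

*Step 2: the partial attack meets a typical segment.* Call a pair $(x',y')$ *good* if $|x'-y'|\le2$ and, with $y''=tx'+(1-t)y'$,
$$u(x')=v(y'),\qquad Sf(x')-If(y')\le\lambda,\qquad Ig(y'')\ge v(y'')-t .$$
By Lemmas 14 and 15 and (5), the other pairs have $\pi$-measure at most $\delta/\lambda+C\sqrt\delta/t\le Cs$.

Choose a compact set of good pairs whose complement has $\pi$-measure at most $Cs$. Let $A$ be its image under $(x',y')\mapsto x'+\frac s2(y'-x')$. Then $\mu_{s/2}(A^c)\le Cs$, so Lemma 15 gives $\mu_0(A^c)\le Cs$.

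For $x\in E'$, the gradient condition and $|\Phi(x)-x|\le s$ imply $\rho_0(x)\le Ce^{sd}\rho_0(\Phi(x))$. Lemma 13 and $(1-s)^{-d}\le e^{2sd}$ now give
$$\mu_0\big(E'\setminus\Phi^{-1}(A)\big)\le Ce^{3sd}\mu_0(A^c)\le Cse^{3sd}.\tag{7}$$

*Step 3: the two directions must differ.* Let $x\in E'':=E'\cap\Phi^{-1}(A)$. Write $z=z(x)$ and $a=z-x$. There is a good pair $(x',y')$ such that, with $a'=(y'-x')/2$,
$$x+sa=x'+sa',\qquad|a|,|a'|\le1 .$$
In particular, $\bar a:=z-x'=(1-s)a+sa'$ has norm at most one.

Suppose that $\langle a,a'\rangle\ge1-t$. Then $\langle\bar a,a'\rangle\ge(1-t)|a'|^2$, and
$$|y''-z|^2=|2(1-t)a'-\bar a|^2=|\bar a|^2-4(1-t)\big(\langle\bar a,a'\rangle-(1-t)|a'|^2\big)\le1 .$$
Since $|y''-y'|\le2t$ and $|x-x'|\le2s\le2t$, it follows that
$$g(z)\ge Ig(y'')\ge v(y')-(2\Lambda+1)t\ge u(x)-(4\Lambda+1)t\ge f(z)-(4\Lambda+2)t .$$
This contradicts $z\in W$. Therefore $\langle a,a'\rangle<1-t$.

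*Step 4: cutting the corner.* We now have $|a+a'|\le\sqrt{4-2t}\le2-t/2$, and hence
$$|y'-x|=|s(a+a')+2(1-s)a'|\le2-r .$$
Every $\tilde x\in\bar B_r(x)$ is thus within distance $2$ of $y'$. Using $|z-x'|\le1$ and (6), we obtain
$$Sf(\tilde x)\ge If(y')\ge Sf(x')-\lambda\ge f(z)-\lambda\ge Sf(x)-3\lambda .$$
If also $\tilde x\in\Omega$, then $u(x)-u(\tilde x)\le5\lambda<\tau r/4$. Applying this to the pairs of Lemma 16 gives
$$\mu_0(E'')\le\mu_0(\Omega^c)+2\omega(\tau)+Cr .$$
Together with (5) and (7), this proves the proposition. ∎

### 7.3 Proof of Theorem 7

By the definitions,
$$\Gamma(g,T)=\mathcal E(g)+\int[\phi(-u)-\phi(-g\circ T_0)]\,d\mathbb P_0+\int[\phi(v)-\phi(g\circ T_1)]\,d\mathbb P_1 .$$
We bound the first integral. Let $A=\{H>2\Lambda+2\}$.

By convexity, the integrand is at most $\sigma(u)H$. The contribution of $A^c$ is therefore at most
$$(4\Lambda+4)\int_0^{1/2}\mu_0\big(H>(4\Lambda+4)t\big)\,dt\le C\big(\omega(\tau)+t_0+se^{3sd}\big).$$
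Here we used the bound $1$ for $t<\max(s,t_0)$, and Proposition 18 for larger $t$.

For the contribution of $A$, note that (4) and Theorem 6 give $u\le v+2\Lambda$. Since $g\circ T_0\ge Ig$, we have $A\subset\{v-Ig>1\}$. Lemmas 14 and 15 give $\mu_0(A)\le C\sqrt\delta$. Also, by (4),
$$\int e^u\,d\mathbb P_0=\int(1+e^u)\,d\mu_0=\int(1+e^v)\,d\mu_1=\mathbb P_1(\mathbb R^d)\le1 .$$
The inequality $\log(1+w)\le w/\sqrt{1+w}$ for $w\ge0$ shows that $\phi(-u)^2\le\sigma(u)e^u$. By Cauchy–Schwarz,
$$\int_A\phi(-u)\,d\mathbb P_0\le\mu_0(A)^{1/2}\le C\delta^{1/4}.$$

We have shown that, for every $s\in(0,1/2]$,
$$\Gamma(g,T)\le C\Big(\omega(\tau)+\frac{\sqrt\delta}{\tau s}+se^{3sd}+\delta^{1/4}\Big).$$
Put $D=d^2\sqrt\delta$. If $D\le1$, take $s=\delta^{1/4}/2$, so that $sd\le1/2$. If $D>1$, take $s=\log(2+D)/(6d)\le1/2$. Then
$$se^{3sd}=\frac{\sqrt{2+D}\,\log(2+D)}{6d}\le\frac{CD}{d\log(2+D)} .$$
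Each choice gives the stated bound. ∎

## 8. A Matching Lower Bound

The source model combines a shallow staircase with narrow bumps. The staircase creates ties between attacks, and the bumps break these ties in directions that the target ignores.

*Proof of Theorem 8.* Translating the classes by $e_1$ and $-e_1$ verifies (1) with $\hat\eta(z)=\sigma(z_1)$. Thus $g(z)=z_1$ is a minimizer. Write $z=(z_1,z')$ and set
$$\theta=\frac{10\log d}d,\quad r^2=\min\Big(\frac14,\frac{\sqrt\delta}{12\theta}\Big),\quad a=12\theta r^2,\quad b=1-\sqrt{1-r^2},\quad M=\frac r{\sqrt{1-r^2}} .$$
For large $d$ we have $\theta\le1/2$ and $(1+\theta)^{d-1}\ge d^4$.

*Placing the bumps.* Let $Z$ be a homogeneous Poisson process in $\mathbb R^{d-1}$ with an average of $\delta/100$ points in a ball of radius $r$. Let $D=\operatorname{dist}(\cdot,Z)$. For each fixed $x'$ and large $d$,
$$\Pr\big(D(x')<r\big)\le\delta/100,\qquad\Pr\big(D(x')>(1+\theta)r\big)\le e^{-d/100}\le1/10 .$$
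Let $\nu$ be the standard Gaussian measure on $\mathbb R^{d-1}$. By Fubini's theorem and Markov's inequality, some locally finite realization satisfies
$$\nu(D<r)\le\delta/10,\qquad\nu\big(D>(1+\theta)r\big)\le1/2.\tag{8}$$

*The model.* Let $Q$ be the continuous function that equals $ka$ on $[ka,ka+a/2]$ for each integer $k$ and is affine in between. It is non-decreasing and $2$-Lipschitz, with $|Q(t)-t|\le a$. Put $\chi=(b-MD)_+$ and
$$f(z)=Q\big(z_1+\chi(z')\big)+\frac\delta{10}\chi(z').$$
This function is $4$-Lipschitz.

Suppose $D(x')\ge r$ and $|z-x|\le1$, and let $\varrho=|z'-x'|$. The convex function $1-\sqrt{1-\varrho^2}$ lies above its tangent at $r$, so
$$\chi(z')\le\big(b+M(\varrho-r)\big)_+\le1-\sqrt{1-\varrho^2}.$$
Since $z_1\le x_1+\sqrt{1-\varrho^2}$, we obtain
$$f(z)\le Q(x_1+1)+\frac\delta{10}\chi(z').\tag{9}$$

*The excess risk.* For the model $Q\circ g$, the first two terms of (2) vanish. The third is at most $a^2/8\le\delta/8$, because $\partial_\alpha^2C_\phi\le1/4$. Moreover, $Q\circ g\le f\le Q\circ g+3$, and $\phi$ is $1$-Lipschitz. By (8) and (9),
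$$\mathcal E(f)\le\frac\delta8+\frac\delta{10}+\frac{3\delta}{10}\le\delta .$$

*The gap.* Let $U$ be the set of $x$ such that $r\le D(x')\le(1+\theta)r$ and
$$x_1+1\in[0,2]\cap[ka+a/4,\,ka+a/2]\quad\text{for some integer }k .$$
Since $a\le1$, (8) and independence show that $\mathbb P_0(U)$ is bounded below by an absolute constant.

For $x\in U$, take $z'\in Z$ nearest to $x'$ and $z_1=x_1+\sqrt{1-D(x')^2}$. Then $|z-x|=1$, and
$$0\le x_1+1-(z_1+b)=\sqrt{1-r^2}-\sqrt{1-D(x')^2}\le D(x')^2-r^2\le a/4 .$$
Hence $f(z)=Q(x_1+1)+\delta b/10$. By (9), every maximizer $z$ of $f$ on $\bar B_1(x)$ has $\chi(z')=b$, that is, $z'\in Z$. It therefore has $|z'-x'|\ge r$, and so $g(z)\le x_1+1-b=Sg(x)-b$.

Consequently, $\Gamma(f,T)=0$ implies $\Gamma(g,T)\ge\sigma(-1)\,b\,\mathbb P_0(U)$. The theorem follows from $b\ge r^2/2$. ∎

## 9. Conclusion

Near-optimal adversarial risk forces adversarial examples to transfer, with no assumption of similarity between the models. For data with a density, the only obstructions along minimizing sequences are plateaus of the optimal score and flat faces of the perturbation ball. For smooth Euclidean problems without flat regions, the required accuracy has exact order $(\log d/d)^2$.

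These results concern models close to the optimum over all measurable functions. The constant in Theorem 7 grows exponentially with $\Lambda$, and we do not claim that the rate is sharp for $\delta<d^{-3}$. Rates for $\ell_\infty$ attacks and for max–min attacks remain open.

## Appendix A. Technical Lemmas from Section 7

### A.1 Proof of Lemma 14

For $\pi$-a.e. $(x,y)$, set
$$q=\sigma(u(x))=\sigma(v(y)),\qquad a=Sf(x)-u(x),\qquad b=If(y)-v(y).$$
Then $a-b=Sf(x)-If(y)\ge0$. With $k_q(a)=q^{-1}\log(1-q+qe^a)$, direct substitution gives
$$\mathcal E(f)=\int\big[k_q(a)+k_{1-q}(-b)\big]\,d\pi .$$
We have $k_q(0)=0$, $k_q'(0)=1$, and
$$k_q''(a)=\frac{(1-q)e^a}{(1-q+qe^a)^2}\ge(1-q)e^{-|a|}.$$
Let $\Theta(a)=e^{-|a|}-1+|a|$, which is $1$-Lipschitz. The integrand is at least
$$(a-b)+(1-q)\Theta(a)+q\Theta(b)\ge\max\{a-b,\Theta(a),\Theta(b)\}.$$
Since $\Theta(\lambda)\ge\lambda^2/3$ on $[0,1]$, Markov's inequality gives the three bounds. ∎

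### A.2 Proof of Lemma 15

We use the following standard fact. Let two measures of equal finite mass have densities $\rho_0,\rho_1$ and finite $m$-th moments, where $m>1$. Let $\pi^m$ be their optimal coupling for the cost $|x-y|^m$. For $s\in(0,1)$, its image under $(x,y)\mapsto(1-s)x+sy$ has a density $\rho_s^m$ satisfying
$$\rho_s^m\big((1-s)x+sy\big)\le\rho_0(x)^{1-s}\rho_1(y)^s\quad\pi^m\text{-a.e.}\tag{10}$$
This follows from the change of variables formula and $\det((1-s)\mathrm{Id}+sJ)\ge(\det J)^s$, since the approximate differential $J$ of the optimal map has non-negative eigenvalues. See McCann (1997) for $m=2$. For general $m$, see Ambrosio et al. (2008), Theorem 6.2.7, Lemma 5.5.3 and the proof of Proposition 9.3.9.

Apply this fact to $\mu_0,\mu_1$. Because a matching exists, $\pi^m(|x-y|>R)\le(2/R)^m$ for $R>2$. The marginals are fixed, so along a sequence $m\to\infty$ the couplings converge weakly to a matching $\pi$.

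Suppose $|x-y|\le3$, and let $w=(1-s)x+sy$. By the mean value theorem, there are $\xi,\xi'\in[x,y]$ with
$$(1-s)[V_0(w)-V_0(x)]+s[V_1(w)-V_1(y)]=s(1-s)\langle\nabla V_0(\xi)-\nabla V_1(\xi'),y-x\rangle\le6\Lambda s .$$
The functions $\log\sigma(u)$ and $\log\sigma(-v)$ are $\Lambda$-Lipschitz, so they contribute at most another $6\Lambda s$. Thus the right-hand side of (10) is at most $e^{12\Lambda s}\rho_0(w)^{1-s}\rho_1(w)^s$. The mass of $\{|x-y|>3\}$ tends to zero. Passing to the limit and using the AM–GM inequality gives
$$\mu_s\le e^{12\Lambda s}\big((1-s)\mu_0+s\mu_1\big).\tag{11}$$
All these measures have the same mass, at most one, so the first claim follows.

The function $h=\log(\rho_0/\rho_1)$ is $3\Lambda$-Lipschitz. Using the matching,
$$\int e^{2h}\,d\mu_1=\int e^h\,d\mu_0\le e^{6\Lambda}\int e^h\,d\mu_1\le e^{6\Lambda}.$$
Cauchy–Schwarz gives $\mu_0(A)\le e^{3\Lambda}\mu_1(A)^{1/2}$. Together with (11), this proves the second claim. ∎

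### A.3 Proof of Lemma 16

By (3) and (4), for $\pi$-a.e. $(x,y)$ the point $x$ minimizes $u$ on $\bar B_2(y)$. Consequently $u(x+\theta(y-x))\ge u(x)$ for $\theta\in[0,1]$. At points of differentiability, first-order optimality also gives
$$\langle\nabla u(x),y-x\rangle\ge2|\nabla u(x)| .$$
Let $\theta=r/(2n)$, and call $(x,y)$ *slow* if $u(x+\theta(y-x))-u(x)<\theta\tau$. By Rademacher's theorem and dominated convergence, we can fix $n$ so large that $\pi(\text{slow})\le\omega(\tau)+r$.

Disintegrate $\pi$ as $\mu_0(dx)\pi_x(dy)$. Set $\pi_x$ equal to the point mass at $x$ on the null set where the properties above fail. Starting from $X_0\sim\mu_0$, run the chain
$$Y_k\sim\pi_{X_k},\qquad X_{k+1}=X_k+\theta(Y_k-X_k).$$
One step sends $\mu_0$ to $\mu_\theta$, and (11) shows that the steps preserve absolute continuity. Markov kernels contract total variation. By Lemma 15, the law of $X_k$ therefore differs from $\mu_0$ by at most $Ck\theta\le Cr$ for $k\le n$.

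Each step is thus slow on a set of measure at most $\omega(\tau)+Cr$. By Markov's inequality, more than half of the $n$ steps are slow only on a set of measure at most $2\omega(\tau)+Cr$. No step decreases $u$, so outside this set
$$u(X_n)-u(X_0)\ge n\theta\tau/2=\tau r/4 .$$
Finally, $|X_n-X_0|\le2n\theta=r$. Take $\kappa$ to be the law of $(X_0,X_n)$. ∎

### A.4 Proof of Lemma 17

The vector field $\xi=\nabla V_0/\sqrt{M^2+|\nabla V_0|^2}$ satisfies $|\xi|\le1$ and $|\operatorname{div}\xi|\le d\beta/M$. Also $\nabla\log\rho_0=-\nabla V_0+\sigma(-u)\nabla u$ a.e. Integrate by parts against smooth cutoffs that increase to one and whose gradients tend uniformly to zero. This gives
$$\int\langle\xi,\nabla V_0\rangle\,d\mu_0\le d\beta/M+\Lambda\le\beta+\Lambda .$$
The integrand is non-negative, and it exceeds $M/\sqrt2$ where $|\nabla V_0|>M$. The claim follows from Markov's inequality. ∎
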